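# How Much Can Data Values Do for Data Selection? Sharp Limits and Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2024) proved that, when the utility function is arbitrary, no test based on Data Shapley compares two datasets better than a coin flip. We show that this impossibility survives three strengthenings at once. The utility may be monotone, submodular and bounded. The two datasets may differ in utility by almost the whole range. The Shapley vector may be replaced by exponentially many arbitrary linear scores.

We then determine, with sharp constants, how well data values can select $k$ out of $n$ points for such utilities. Let $\alpha=k/n\to0$. Random selection and top-$k$ Shapley selection both have worst-case approximation ratio $(1+o(1))\alpha$. The best use of the Shapley vector has ratio $(1+o(1))\sqrt{\alpha/2}$. The best linear valuation with $m\ge n^2$ scores has ratio $(\frac32+o(1))\alpha^{1/3}$, provided $\ln m=o(k\alpha^{1/3})$.

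## 1. Introduction

**Data Shapley and data selection.** Data Shapley (Ghorbani & Zou, 2019; Jia et al., 2019) scores each training point by its average marginal contribution to a utility function. The scores are often used to decide which points to keep. Wang et al. (2024) cast the comparison of two datasets as a hypothesis test. Their main theorem states that the worst-case true negative and true positive rates of any Shapley-based test sum to at most one.

**Motivation.** That theorem leaves three questions open. Its utilities are arbitrary real vectors, so natural structure might remove the obstruction. It covers the Shapley value and certain other semivalues, so richer scores might do the same. Finally, it concerns one comparison and does not say how much utility a selection rule must lose.

For monotone submodular utilities, Chi et al. (2026) guarantee a ratio of $(1-c)^2$ at curvature $c$. This is vacuous as soon as one useful point has a perfect substitute. Balkanski et al. (2017) show that $n^{-1/4}$ is essentially the best ratio obtainable from polynomially many utility samples, in the worst case over $k$. Their lower bound does not apply to exact data values, each of which can depend on every subset.

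We make three contributions.

**Linearity alone prevents reliable comparison.** For any linear valuation with up to $2^{\Omega(n)}$ scores, almost every pair of datasets is indistinguishable. This holds for monotone submodular utilities in $[0,1]$, even when one dataset has utility near $1$ and the other near $0$ (Theorem 1).

**The exact worth of the Shapley vector.** The top-$k$ rule has essentially the same worst-case ratio as random selection. Yet tossing a coin between the two achieves about $\sqrt{\alpha/2}$, with no curvature assumption. No Shapley-based rule is asymptotically better (Theorem 4).

**The exact worth of linear valuations.** Other linear scores achieve $\frac32\alpha^{1/3}$ asymptotically, and the constant $\frac32$ is optimal (Theorem 5).

| Information | Selection rule | Worst-case ratio as $\alpha\to0$ |
|---|---|---|
| None | uniformly random | $\alpha$ |
| Data Shapley | top-$k$ | $\sim\alpha$ |
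| Leave-one-out or Data Banzhaf | best possible | $\Theta(\alpha)$ |
| Data Shapley | best possible | $\sim\sqrt{\alpha/2}$ |
| Best $m\ge n^2$ linear scores, $\ln m=o(k\alpha^{1/3})$ | best possible | $\sim\frac32\alpha^{1/3}$ |

## 2. Background

**Utility functions.** Let $N=\{1,\dots,n\}$. A utility is a function $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. Let $\mathcal V$ be the class of *monotone submodular* utilities, for which $v(S\cup i)-v(S)$ is nonnegative and nonincreasing in $S$. It contains the *coverage* utilities $v(S)=\sum_Tc_T\mathbb 1[S\cap T\neq\varnothing]$ with $c_T\ge0$.

**Notation.** Throughout, $1\le k<n$ and $\alpha=k/n$. For a vector $\psi$ we write $\psi(S)=\sum_{i\in S}\psi_i$. Constants in $O(\cdot)$ are absolute.

The multilinear extension $F(x)$ is the expected utility of a set containing each $i$ independently with probability $x_i$. Put
$$f(t)=F(t\mathbf 1),\qquad D_i(t)=\partial_iF(t\mathbf 1).$$

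**Linear valuations.** A *linear valuation with $m$ scores* is any fixed linear map $\Phi$ from utilities to $\mathbb R^m$. Examples are:

- Data Shapley, $\phi_i=\int_0^1D_i(t)\,dt$ (Owen, 1972);
- leave-one-out, $D_i(1)$;
- Data Banzhaf, $D_i(1/2)$ (Wang & Jia, 2023);
- weighted Banzhaf values, $D_i(p)$ (Li & Yu, 2023).

The definition also covers all semivalues, Shapley interaction indices, least-squares datamodels with a fixed design, and any concatenation of these.

**Data selection.** Let $\mathrm{OPT}(v)=\max_{|S|=k}v(S)$. A *selection rule* maps $\Phi(v)$ to a distribution over $k$-subsets, with no computational restriction. Its *ratio* is the largest $\rho$ such that $\mathbb E\,v(S)\ge\rho\,\mathrm{OPT}(v)$ for all $v\in\mathcal V$. We write $\rho(\Phi)$ for the supremum of this ratio over rules. All our hard families are finite, so a common rescaling puts their values in $[0,1]$.

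## 3. Why Can No Linear Valuation Compare Datasets?

### 3.1 Testing with a Margin

Fix $S_1,S_2\subseteq N$ and $\varepsilon\in(0,\frac12)$. We make the testing problem of Wang et al. (2024) much easier. The tester is promised that $v\in\mathcal V$, that $v(N)\le1$, and that one of the following holds:
$$H_{(0)}:\ v(S_1)\ge1-\varepsilon,\ v(S_2)\le\varepsilon,\qquad H_{(a)}:\ v(S_1)\le\varepsilon,\ v(S_2)\ge1-\varepsilon.$$
A test $\mathbf h:\mathbb R^m\to[0,1]$ gives the probability of rejecting $H_{(0)}$. Its rates are
$$\mathbf{TrueNeg}(\mathbf h)=\inf_{v\in H_{(0)}}[1-\mathbf h(\Phi(v))],\qquad \mathbf{TruePos}(\mathbf h)=\inf_{v\in H_{(a)}}\mathbf h(\Phi(v)).$$
Call $(S_1,S_2)$ *$\varepsilon$-confusable* if some $v\in H_{(0)}$ and $v'\in H_{(a)}$ satisfy $\Phi(v)=\Phi(v')$.

### 3.2 Analysis

**Theorem 1.** *Let $\Phi$ be a linear valuation with $m$ scores. Suppose each of $S_1\setminus S_2$, $S_2\setminus S_1$ and $N\setminus(S_1\cup S_2)$ has at least $d\ge1$ points. Put*
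$$\beta=12\,mn^2\varepsilon^{-1}e^{-\varepsilon d/96}.$$
*For all but at most a $\beta$ fraction of the permutations $\pi$ of $N$, the pair $(\pi S_1,\pi S_2)$ is $\varepsilon$-confusable. For each such pair, every test satisfies*
$$\mathbf{TrueNeg}(\mathbf h)+\mathbf{TruePos}(\mathbf h)\le1.$$
*If $\beta<1$ and the kernel of $\Phi$ is invariant under relabeling the points, then $(S_1,S_2)$ itself is $\varepsilon$-confusable.*

All but an exponentially small fraction of pairs allow $d=\lfloor n/5\rfloor$. So for fixed $\varepsilon$, even $m=e^{\varepsilon n/500}$ scores leave almost every pair confusable. The last sentence of the theorem applies to Data Shapley, and also to all semivalues revealed together.

**Idea of the proof.** A large kernel is not enough, because moving along it can destroy submodularity. The next lemma shows that $m$ exact linear scores behave like $m$ utility evaluations. Let $q(S)=1-(1-|S|/n)^2$.

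**Lemma 2.** *For every linear valuation $\Phi$ with $m$ scores, there are weights $w(S)\ge0$ with $\sum_Sw(S)\le m$ and the following property. Suppose $u\in\mathcal V$, $g$ is any utility, $\delta>0$, and*
$$\sum_Sw(S)\,|u(S)-g(S)|\le\frac{\delta}{2n^2}.$$
*Then some $\tilde u\in\mathcal V$ satisfies $u\le\tilde u\le u+2\delta$ and $\Phi(\tilde u)=\Phi(g+\delta q)$.*

All proofs are in Appendix B.

**Remark 1 (Small differences).** Without a margin, the Shapley impossibility holds within $\mathcal V$ for every non-nested pair. Add a nonnegative additive utility to $q$ to get $u$ with $u(S_1)=u(S_2)$. Subtracting the two utilities in Theorem 2 of Wang et al. (2024) gives $e$ with $\phi(e)=0$ and $e(S_1)>e(S_2)$. For small $\tau>0$, the utilities $u\pm\tau e$ lie in $\mathcal V$, share a Shapley vector, and order the pair oppositely.

## 4. How Well Can Data Shapley Select Data?

Theorem 1 does not rule out useful selection, because a selection rule chooses its candidates after seeing the scores. Standard practice, however, gains essentially nothing in the worst case.

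**Proposition 3.** *Uniformly random selection has ratio $k/n$. Top-$k$ Shapley selection has ratio between $k/n$ and $k/(n-1)$. If $\Phi$ is leave-one-out or Data Banzhaf, then $\rho(\Phi)=\Theta(\alpha)$.*

Random selection and top-$k$ Shapley selection cannot both be this bad on the same utility.

**Theorem 4.** *For Data Shapley,*
$$\tfrac12\sqrt{\alpha(2-\alpha)}\ \le\ \rho(\phi)\ \le\ \sqrt{\alpha/2}+O(\alpha^{3/4}).$$
*The lower bound is achieved by returning the top-$k$ Shapley set with probability $\frac12$, and a uniformly random $k$-set otherwise. On coverage utilities, this rule has ratio at least $\sqrt\alpha-\alpha/2$, and every Shapley-based rule has ratio at most $\sqrt\alpha+O(\alpha^{3/4})$.*

Informally, the optimal set can have small Shapley values only if a small random set already makes it redundant. In that case random selection does well.

**Remark 2 (Curvature).** Curvature $c$ implies $D_i(t)\ge(1-c)v(\{i\})$. Let $\widehat S$ be the top-$k$ Shapley set and $O$ an optimal set. Inequality (1) in Appendix B gives $v(\widehat S)\ge\phi(\widehat S)\ge\phi(O)\ge(1-c)\mathrm{OPT}(v)$. For Data Shapley, this improves the factor $(1-c)^2$ of Chi et al. (2026).

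## 5. Can Another Linear Valuation Do Better?

Let $\Phi^*$ report, for each point $i$ and each size $0\le j<n$, the average marginal contribution of $i$ to the $j$-subsets of $N\setminus i$. These $n^2$ scores determine every function $D_i$. Data Shapley keeps only their average over $j$.

**Theorem 5.**

*(a) Every linear valuation with $m$ scores satisfies, with $\Lambda=\ln(2mn^4)$,*
$$\rho(\Phi)\le\tfrac32\alpha^{1/3}+O\Big(\alpha^{2/3}+\sqrt{\alpha^{1/3}\Lambda/k}+\Lambda/k\Big).$$

*(b) $\rho(\Phi^*)\ge\frac32\alpha^{1/3}-O(\alpha^{1/2})$.*

*(c) Let $B$ consist of the $\lfloor k\alpha^{-1/3}\rfloor$ points with the largest weighted Banzhaf values $D_i(\alpha^{2/3})$. Return a uniform $k$-subset of $B$ with probability $\frac34$, and a uniform $k$-subset of $N$ otherwise. This rule has ratio at least $\frac14\alpha^{1/3}$.*

Thus, if $\alpha\to0$, $m\ge n^2$ and $\ln m=o(k\alpha^{1/3})$, the best ratio obtainable from $m$ linear scores is $(\frac32+o(1))\alpha^{1/3}$. The sharp constant in (b) comes from the following inequality.

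**Lemma 6.** *Let $v\in\mathcal V$, and let $\psi\ge0$ satisfy $\psi(T)\le v(T)$ for all $T$. For $P\in(0,1]$, put $c_i=\int_0^PD_i(t)\,dt$. Then*
$$\sum_{i:\psi_i>0}\frac{\psi_i^2}{c_i}\le2f'(0)+\frac{4\psi(N)}P.$$

**Remark 3 (The range of $m$).** Listing the utilities of all $j$-sets, for $j\le k$, uses at most $n^j$ scores and gives ratio at least $j/k$. Taking $j=\lceil2k\alpha^{1/3}\rceil$ shows that the condition on $\ln m$ is optimal up to a factor of order $\ln n$.

## 6. Conclusion & Limitations

The failure of Data Shapley to compare datasets follows from linearity, and it persists under diminishing returns. For selection, the Shapley vector contains more information than the top-$k$ rule extracts, but less than a suitably tuned semivalue.

**Limitations.** Our results are worst-case, and we report no experiments. We do not claim that the hard utilities arise from a particular learning algorithm. The constants are sharp as $\alpha\to0$. The rule in Theorem 5(b) comes from a minimax argument and is not claimed to be efficient. The hard instances in Theorems 1 and 5(a) depend on $\Phi$, so for a randomized valuation they apply to each fixed seed.

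**Future work.** It remains to determine $\rho(\phi)$ at fixed $\alpha$, and to find the best linear valuation for coverage utilities.

## Appendix A. Extended Related Works

### A.1 Data Shapley and Selection

The testing framework is due to Wang et al. (2024), who adapted it from Bilodeau et al. (2024). Wang et al. (2021) had already constructed submodular utilities on which the top-$k$ Shapley set ranks last among all $k$-sets. That result is ordinal and concerns a single rule. Tian et al. (2026) select data using a separate Shapley vector for each validation point. Those vectors are not a function of the aggregate utility, so their method lies outside our model.

### A.2 Submodular Optimization with Limited Information

The closest technical work is Balkanski et al. (2017); see also Balkanski & Singer (2018) on rounds of value queries. We borrow two ideas from the former. Our hard instances use its division into good, bad and masking points. Theorem 5(c) is a variant of its algorithm, which samples from points with large expected marginal contribution. Our exponent $1/3$ agrees with its $n^{-1/4}$ at $k=n^{1/4}$.

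We add lower bounds against arbitrary exact linear scores, the separate rate for Data Shapley, and the sharp constants. The weights in Lemma 2 come from a classical Auerbach basis. Similar weights are used for $\ell_p$ row sampling (Dasgupta et al., 2009).

## Appendix B. Deferred Proofs

### B.1 Standard Facts

Let $v\in\mathcal V$.

**(F1)** Each $\partial_iF$ is nonnegative and nonincreasing in every coordinate. Hence $F$ is concave along nonnegative directions, and $F(\lambda x)\ge\lambda F(x)$ for $\lambda\in[0,1]$.

**(F2)** A uniform $k$-subset of $B$ has expected utility at least $F(\frac k{|B|}\mathbf 1_B)$. This follows from Jensen's inequality, since the average of $v$ over $j$-subsets of $B$ is concave in $j$.

**(F3)** If $\|x\|_1\le k$, then $F(x)\le\mathrm{OPT}(v)$, by pipage rounding (Calinescu et al., 2011). With (F1), this gives $F(x)\le\max\{1,\|x\|_1/k\}\,\mathrm{OPT}(v)$ for all $x\in[0,1]^n$.

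**(F4)** A hypergeometric variable $J$ with mean $\mu$ satisfies $\Pr[J\ge\mu+t]\le\exp(-t^2/(2\mu+2t/3))$ for $t>0$ (Janson et al., 2000, Theorems 2.1 and 2.10).

Integrating along the path $t\mapsto x\wedge t\mathbf 1$ and using (F1) gives
$$F(x)=\int_0^1\sum_{i:x_i>t}\partial_iF(x\wedge t\mathbf 1)\,dt\ \ge\ \sum_i\int_0^{x_i}D_i(t)\,dt.\tag{1}$$
The case $x=\mathbf 1_S$ is the classical inequality $v(S)\ge\phi(S)$ (Shapley, 1971).

Let $f_T(t)=F(\mathbf 1_T\vee t\mathbf 1)$. By (F1), $f_T$ is concave, and
$$\max\{v(T),f(t)\}\le f_T(t)\le f(t)+\sum_{i\in T}D_i(t).\tag{2}$$

To bound $\rho(\Phi)$ from above, we construct utilities $v_O$ indexed by a random $k$-set $O$. They share one score vector and satisfy $v_O(O)\ge1$. The output of any rule is then independent of $O$, so
$$\rho(\Phi)\le\max_{|S|=k}\mathbb E_O\,v_O(S).\tag{3}$$

When proving a bound with an $O(\cdot)$ term, we may assume that $\alpha$ is below a small absolute constant.

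### B.2 Proofs for Section 3

**Proof of Lemma 2.** Identify the image of $\Phi$ with $\mathbb R^r$, where $r\le m$. Among utilities with sup-norm at most $1$, choose $e_1,\dots,e_r$ maximizing $|\det(\Phi e_1,\dots,\Phi e_r)|$. The maximum is positive. Hence every utility $z$ has a unique expansion
$$\Phi z=\sum_j\lambda_j(z)\,\Phi e_j,\qquad\lambda_j(z)=\sum_{S\ne\varnothing}\lambda_{j,S}\,z(S).$$
By Cramer's rule and maximality, $|\lambda_j(z)|\le1$ whenever $\|z\|_\infty\le1$. Thus $\sum_S|\lambda_{j,S}|\le1$. The weights $w(S)=\sum_j|\lambda_{j,S}|$, with $w(\varnothing)=0$, therefore sum to at most $m$.

Given $u$ and $g$, let $e=\sum_j\lambda_j(g-u)\,e_j$. Then $\Phi e=\Phi(g-u)$, and
$$\|e\|_\infty\le\sum_Sw(S)\,|g(S)-u(S)|\le\frac\delta{2n^2}.$$
The marginal contributions of $\delta q$ are at least $\delta/n^2$, and its second differences equal $-2\delta/n^2$. Those of $e$ are at most $\delta/n^2$ and $2\delta/n^2$ in absolute value, respectively. So $\delta q+e\in\mathcal V$, with values in $[0,2\delta]$. Take $\tilde u=u+\delta q+e$. ∎

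**Proof of Theorem 1.** Fix $d$-subsets of $S_1\setminus S_2$, $S_2\setminus S_1$ and $N\setminus(S_1\cup S_2)$. Let $A_1,A_2,A_3$ be their images under a uniformly random $\pi$. Put $\theta=\varepsilon/3$ and $x_j=|S\cap A_j|/d$, and define
$$g(S)=\min\{1,\ x_1+\min(x_2,\theta)+2x_3/\theta\},$$
$$g'(S)=\min\{1,\ \min(x_1,\theta)+x_2+2x_3/\theta\}.$$
Both lie in $\mathcal V$, which is closed under sums and truncation. Moreover, $g(\pi S_1)=g'(\pi S_2)=1$ and $g(\pi S_2)=g'(\pi S_1)=\theta$.

Fix $S$. If $g(S)\ne g'(S)$, then $x_3<\theta/2$ and $x_j>\theta$ for some $j\in\{1,2\}$. Fix $j$ and condition on $A_j\cup A_3$. Then $J=dx_j$ is hypergeometric with mean $\mu=|S\cap(A_j\cup A_3)|/2$. The event forces $J\ge h:=\max\{\theta d,4\mu/3\}$. Since $h-\mu\ge h/4$, (F4) bounds its probability by
$$\exp\Big(-\frac{(h/4)^2}{2h}\Big)\le e^{-\theta d/32}.$$

As $|g-g'|\le1$, we get $\mathbb E_\pi\sum_Sw(S)|g(S)-g'(S)|\le2me^{-\theta d/32}$. By Markov's inequality, the sum exceeds $\theta/(2n^2)$ with probability at most $\beta$.

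For every other $\pi$, apply Lemma 2 with $\delta=\theta$ and target $g$, once to $u=g$ and once to $u=g'$. Divide both results by $1+2\theta$. The resulting utilities $v,v'$ take values in $[0,1]$ and have equal scores. They satisfy
$$v(\pi S_1),\,v'(\pi S_2)\ge\frac1{1+2\theta}\ge1-\varepsilon,\qquad v(\pi S_2),\,v'(\pi S_1)\le3\theta=\varepsilon.$$
The two rates of any test therefore sum to at most $1-\mathbf h(\Phi v)+\mathbf h(\Phi v')=1$.

If $\beta<1$, some $\pi$ succeeds. When $\ker\Phi$ is invariant, relabeling $v$ and $v'$ back keeps their difference in the kernel. This proves the last claim. ∎

### B.3 Proofs for Section 4

Below, $\widehat S$ is a top-$k$ Shapley set.

**Proof of Proposition 3.** By (F1) and (F2), random selection earns at least $\alpha v(N)$. Equality holds for $v(S)=|S\cap O|$ with $|O|=k$.

By (1), $v(\widehat S)\ge\phi(\widehat S)\ge\alpha\phi(N)=\alpha v(N)$. Conversely, fix a $k$-set $K$ and let
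$$v(S)=(1+\delta)|S\cap K|+(n-k)\mathbb 1[S\not\subseteq K].$$
The Shapley values are $1+\delta$ on $K$ and $1$ elsewhere. Thus $v(\widehat S)=(1+\delta)k$, while $\mathrm{OPT}(v)\ge n-1$. Let $\delta\downarrow0$.

For leave-one-out and Data Banzhaf, take a uniformly random $k$-set $O$ and let
$$u_O(S)=\min\{1,\ |S\cap O|/k+4|S|/n\}.$$
Points in $O$ share a score $s$, and the other points share a score $s'\in[0,s]$. Marginal contributions are at most $1$ and vanish on sets of size at least $n/4$, so $s$ is exponentially small in $n$. The utility $v_O(S)=u_O(S)+(s-s')|S\setminus O|$ gives every point the score $s$. By (3), $\rho(\Phi)\le5\alpha+ks=O(\alpha)$. Random selection gives the matching lower bound. ∎

**Proof of Theorem 4.**

*Guarantee.* Scale so that an optimal set $O$ has $v(O)=1$. Let $R=f(\alpha)$. By (F1) and (F2), $\alpha\le R\le1$, and random selection earns at least $R$. We have $f(t)\le R$ for $t\le\alpha$, and concavity gives $f(t)\le Rt/\alpha$ for $t\ge\alpha$. By (1) and (2),
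$$v(\widehat S)\ge\phi(O)\ge\int_0^1(1-f(t))_+\,dt\ge\alpha(1-R)+\int_\alpha^{\alpha/R}\Big(1-\frac{Rt}\alpha\Big)dt=\frac{\alpha(1-R^2)}{2R}.$$
Therefore
$$v(\widehat S)+R\ge\frac\alpha{2R}+\Big(1-\frac\alpha2\Big)R\ge\sqrt{\alpha(2-\alpha)}.$$
The rule earns at least half of this.

*Impossibility.* Fix a set $B$ of size $b=\lceil\alpha^{1/4}n\rceil$. Let $L=N\setminus B$ and $\ell=\lceil\sqrt{2kn}\rceil\le|L|$. For a uniformly random $k$-set $O\subseteq B$, put
$$X=\frac{|S\cap O|}k,\qquad Z=\frac{|S\cap(B\setminus O)|}k,\qquad Y=\min\Big\{1,\frac{|S\cap L|}\ell\Big\}.\tag{4}$$
Define
$$v_O(S)=X+Y-XY+\lambda Z,\qquad\lambda=\frac{\ell+1}{2(n-b+1)}.$$
All marginal contributions are nonnegative and nonincreasing, so $v_O\in\mathcal V$. Also $v_O(O)=1$.

A point of $O$ has marginal contribution $(1-Y)/k$. In a random ordering, its number of predecessors in $L$ is uniform on $\{0,\dots,n-b\}$. Its Shapley value is therefore
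$$\frac1{k(n-b+1)}\sum_{j=0}^{\ell-1}\Big(1-\frac j\ell\Big)=\frac\lambda k.$$
Points of $B\setminus O$ have the same Shapley value. By symmetry, the values on $L$ do not depend on $O$. So all the $v_O$ share one Shapley vector. For $|S|=k$,
$$\mathbb E_Ov_O(S)\le|S\cap B|\Big(\frac1b+\frac\lambda k\Big)+\frac{|S\cap L|}\ell\le\max\Big\{\frac kb+\lambda,\ \frac k\ell\Big\}.\tag{5}$$
Here $k/b\le\alpha^{3/4}$ and $k/\ell\le\sqrt{\alpha/2}$. Since $1/n\le\alpha$, we also have $\lambda\le\sqrt{\alpha/2}+O(\alpha^{3/4})$. Apply (3).

*Coverage utilities.* In this case $\phi_i=\sum_{T\ni i}c_T/|T|$. Since $1-(1-\alpha)^t\ge\alpha t/(1+\alpha t)$, an optimal set $O$ satisfies
$$\phi(O)+f(\alpha)\ge\sum_{T\cap O\ne\varnothing}c_T\Big(\frac1{|T|}+\frac{\alpha|T|}{1+\alpha|T|}\Big).$$
With $y=\alpha+1/|T|$, the bracket equals $y+\alpha/y-\alpha\ge2\sqrt\alpha-\alpha$. This proves the guarantee.

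For the converse, repeat the construction with $\ell=\lceil\sqrt{kn}\rceil$ and
$$Y=1-(1-1/\ell)^{|S\cap L|},\qquad\lambda=\frac1{n-b+1}\sum_{j=0}^{n-b}(1-1/\ell)^j\le\frac\ell{n-b+1}.$$
Consider a random set containing one uniform point of $O$ and, independently, each point of $L$ with probability $1/\ell$. Then $X+Y-XY$ is the probability that $S$ meets this set, so $v_O$ is a coverage utility. The Shapley vectors again coincide, and (5) is at most $\sqrt\alpha+O(\alpha^{3/4})$. ∎

### B.4 Proofs for Section 5

Write $a=\alpha^{1/3}$.

**Proof of Theorem 5(a).** Set
$$b=\lceil k/a\rceil,\quad\gamma=\frac{b^2}{k(n-b)},\quad t=2b\sqrt{\Lambda/n}+\Lambda,\quad\eta=\frac{2t}k,\quad\kappa=1+\gamma+\eta.$$
Then $b\le n/2$, $\gamma=a+O(a^2)$ and $\eta=O(\sqrt{a\Lambda/k}+\Lambda/k)$.

*Step 1: the utilities.* Take a $b$-set $B$, its complement $L$, and a $k$-set $O\subseteq B$. Define $X,Y,Z$ by (4) with $\ell=b$, and let
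$$u_{B,O}(S)=\kappa Y+\int_Y^1\big[X+\min(Z,\gamma y+\eta)\big]\,dy.$$
This function is $0$ at $\varnothing$ and $1$ at $O$. Its marginal contributions are as follows.

- A point of $O$ adds $(1-Y)/k$.
- A point of $B\setminus O$ adds $\int_Y^1[\min(Z+\frac1k,\gamma y+\eta)-\min(Z,\gamma y+\eta)]\,dy$.
- A point of $L$ adds $\int_Y^{Y+1/b}[\kappa-X-\min(Z,\gamma y+\eta)]\,dy$ if $Y<1$, and $0$ otherwise.

Each is nonnegative and nonincreasing in $X$, $Y$ and $Z$. Hence $u_{B,O}\in\mathcal V$.

*Step 2: most sets do not reveal $O$.* Let $g_B(S)=\kappa Y+(1-Y)|S\cap B|/k$. Call $S$ *exceptional* if $Y<1$ and $|S\cap B|/k>\gamma Y+\eta$. Neither definition involves $O$. We have $u_{B,O}=g_B$ on non-exceptional sets, and $|u_{B,O}-g_B|\le Z\le n$ everywhere.

Fix $S$ and choose $B$ uniformly at random. If $|S|\ge2b$, then $Y=1$, so $S$ is not exceptional. Otherwise $J=|S\cap B|$ is hypergeometric with mean $\mu=|S|b/n\le2b^2/n$. If $S$ is exceptional, then
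$$J>\frac{(|S|-J)\,b}{n-b}+k\eta,$$
which rearranges to $J>\mu+k\eta(1-b/n)\ge\mu+t$. Since $t\ge\sqrt{2\mu\Lambda}+2\Lambda/3$, (F4) bounds this probability by $e^{-\Lambda}$.

*Step 3: equalizing the scores.* Take $w$ from Lemma 2. By averaging, there is a $B$ whose exceptional sets have total weight at most $me^{-\Lambda}=1/(2n^4)$. For this $B$ and every $O$,
$$\sum_Sw(S)\,|u_{B,O}(S)-g_B(S)|\le\frac1{2n^3}.$$
Lemma 2 with $\delta=1/n$ gives $v_O\in\mathcal V$ with $u_{B,O}\le v_O\le u_{B,O}+2/n$. All these utilities have the score vector $\Phi(g_B+q/n)$. For uniformly random $O\subseteq B$ and any $k$-set $S$,
$$\mathbb E_Ov_O(S)\le\frac{\kappa|S\cap L|+|S\cap B|}b+\frac\gamma2+\eta+\frac2n\le\kappa a+\frac\gamma2+\eta+\frac2n=\frac32a+O(a^2+\eta).$$
Apply (3). ∎

**Proof of Lemma 6.** If $\psi_i>0$, then $D_i(0)=v(\{i\})>0$, so $c_i>0$. Let $I(s)=\int_0^sf$. For $s\le P$ and any $T$, (2) and the concavity of $f_T$ give
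$$c(T)\ge\int_0^s(f_T-f)\ge\frac s2\big(f_T(0)+f_T(s)\big)-I(s)\ge\frac s2\big(\psi(T)+f(s)\big)-I(s).$$
Choosing $T=\{i:s\psi_i/2>c_i\}$ yields
$$\sum_i\Big(\frac{s\psi_i}2-c_i\Big)_+\le I(s)-\frac{sf(s)}2.$$

Divide by $s^3$ and integrate over $(0,P]$. On the right, the integrand is $-\frac12\big(I(s)/s^2\big)'$. Since $I(s)/s^2\to f'(0)/2$ as $s\to0$, its integral is at most $f'(0)/4$. On the left, each $i$ with $\psi_i>0$ contributes at least
$$\int_0^\infty\Big(\frac{s\psi_i}2-c_i\Big)_+\frac{ds}{s^3}-\int_P^\infty\frac{\psi_i}{2s^2}\,ds=\frac{\psi_i^2}{8c_i}-\frac{\psi_i}{2P}.$$
Sum over $i$ and multiply by $8$. ∎

**Proof of Theorem 5(b).**

*Step 1: reduction to a prior.* Fix a score vector, and let $\mathcal K$ be the set of $v\in\mathcal V$ with these scores. All members of $\mathcal K$ share the functions $D_i$ and $f$. In particular they share $v(N)$, so $\mathcal K$ is a bounded polytope.

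For $\rho\ge0$ and any distribution over $k$-sets, the map $v\mapsto\mathbb E\,v(S)-\rho\,\mathrm{OPT}(v)$ is concave. It is therefore minimized at a vertex of $\mathcal K$. By von Neumann's minimax theorem, it suffices to show that every random vertex $v$, with mean $\bar v\in\mathcal K$, satisfies
$$V:=\mathrm{OPT}(\bar v)\ge\big(1-O(\sqrt a)\big)\tfrac32a\cdot\mathbb E\,\mathrm{OPT}(v).$$
Scale so that $\mathbb E\,\mathrm{OPT}(v)=1$. We may assume $V\le2a$. Let $\bar F$ be the multilinear extension of $\bar v$, and put $R=f(\alpha)\le V$.

*Step 2: spreading the optimum over points.* For each $v$, define $u_v(T)=f_T(\alpha)-R$, with $f_T$ formed from $v$. Then $u_v\in\mathcal V$, and $u_v\le v$ by subadditivity. Order an optimal set of $v$. Let $\psi^v_i$ be the marginal contribution of $i$, under $u_v$, to its predecessors in this order. Set $\psi_i^v=0$ outside the optimal set. By submodularity,
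$$\psi^v(T)\le u_v(T)\le v(T),\qquad\mathrm{OPT}(v)-R\le\psi^v(N)\le\mathrm{OPT}(v).$$

Let $\bar\psi=\mathbb E\,\psi^v$, and let $H$ consist of the $\lceil k/\sqrt a\rceil$ points with the largest $\bar\psi_i$. Put $r=k/|H|\in[\sqrt a/2,\sqrt a]$ and $Q=r\,\bar v(H)$. By (F3), $Q\le V$. Hence $\bar\psi(H)\le Q/r\le4\sqrt a$, and
$$\bar\psi_i\le Q/k\quad(i\notin H),\qquad\sigma:=\bar\psi(N\setminus H)\ge1-2a-4\sqrt a.\tag{6}$$

*Step 3: a gain that uses almost no budget.* Set
$$M=\max\{R,Q,a/2\},\qquad P=a^{3/2},\qquad P'=\alpha+(1-\alpha)P,\qquad c_i=\int_\alpha^{P'}D_i(t)\,dt.$$
The numbers $c_i$ do not depend on $v$.

The multilinear extension of $u_v$ is $x\mapsto F(\alpha\mathbf 1+(1-\alpha)x)-R$. Its $i$th partial derivative along the diagonal integrates to $c_i$ over $[0,P]$. Its slope along the diagonal at $0$ is $(1-\alpha)f'(\alpha)\le R/\alpha$. Applying Lemma 6 to $u_v$ and averaging gives
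$$\mathbb E\sum_{i:\psi^v_i>0}\frac{(\psi_i^v)^2}{c_i}\le\frac{2R}\alpha+\frac4P\le\frac{2M}\alpha(1+4\sqrt a).$$

Now write $\psi=(\psi^2/c)^{1/3}(\psi c)^{1/3}\cdot1$. Apply Hölder's inequality over the pairs $(v,i)$ with $i\notin H$ and $\psi_i^v>0$, weighted by the probability of $v$. Each $\psi^v$ has at most $k$ nonzero entries, so
$$\sigma^3\le\frac{2M}\alpha(1+4\sqrt a)\cdot\Big(\sum_{i\notin H}\bar\psi_ic_i\Big)\cdot k.$$

By (6), the coefficients $k\bar\psi_i/M$ for $i\notin H$ lie in $[0,1]$. Their sum is at most $k/M$. So the set $B$ of the $\lceil k/M\rceil$ points with the largest $c_i$ satisfies
$$G:=c(B)\ge\sum_{i\notin H}\frac{k\bar\psi_i}Mc_i\ge\big(1-O(\sqrt a)\big)\frac\alpha{2M^2}.$$
Let $x=P'\mathbf 1_B$. Then $\|x\|_1\le2a^{3/2}\cdot3k/a=6\sqrt a\,k$. By (1), $\bar F(x)\ge G$.

*Step 4: spending the remaining budget.* Inequality (1) also gives
$$\bar F(x\vee\alpha\mathbf 1)\ge R+G.$$
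Concavity along the segment from $x$ to $x\vee\mathbf 1_H$ gives
$$\bar F\big((1-r)x+r(x\vee\mathbf 1_H)\big)\ge(1-r)G+Q.$$
Both vectors have $\ell_1$-norm at most $(1+6\sqrt a)k$. By (F3),
$$V\ge\big(1-O(\sqrt a)\big)\Big(\max\{R,Q\}+\frac\alpha{2M^2}\Big).$$
If $M=a/2$, the last bracket is at least $2a$. Otherwise it equals $\frac M2+\frac M2+\frac{\alpha}{2M^2}$, which is at least $\frac32a$ by the AM–GM inequality. ∎

**Proof of Theorem 5(c).** Let $p=a^2$, $s_i=D_i(p)$ and $b=|B|$. Then $k\le b\le n$ and $p\le a\le k/b\le2a$. Let $E_B$ and $E_N$ be the expected utilities of uniform $k$-subsets of $B$ and of $N$. By (F1), (F2) and (1),
$$E_B\ge a\,v(B),\qquad E_B\ge F(p\mathbf 1_B)\ge p\,s(B),\qquad E_N\ge f(\alpha)\ge a f(p).$$
Every point outside $B$ has score at most $s(B)/b$. For an optimal set $O$, subadditivity and (2) therefore give
$$v(O)\le v(B)+v(O\setminus B)\le v(B)+f(p)+\frac kb\,s(B)\le\frac{3E_B+E_N}a.$$
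The rule earns $(3E_B+E_N)/4\ge\frac a4\,v(O)$. ∎
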